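# Exact Compression of Private Mechanisms with Vanishing Loss in Gaussian and Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson private representation (PPR) of Liu, Chen, Özgür and Li compresses any differentially private mechanism without changing its output distribution, but its general guarantee more than doubles the privacy parameter. We introduce the capped Poisson representation (CPR), which removes this doubling for Gaussian, zero-concentrated and Rényi differential privacy. For every $\eta\in(0,1]$, CPR exactly simulates any $\mu$-GDP mechanism so that the decoder's entire view is $(1+\eta)\mu$-GDP. It likewise turns $\rho$-zCDP into $(1+\eta)^2\rho$-zCDP. The transmitted index satisfies $\mathbb E[\ln K]\le I(X;Z)+1/\eta+4\ln(1/\eta)+13$. These guarantees hold for every neighbor relation, dimension and privacy level, with no failure probability. We also prove that the leading term is optimal: every exact scheme with this privacy guarantee for the high-dimensional Gaussian mechanism needs $(1-o(1))/\eta$ nats beyond the mutual information.

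## 1 Introduction

In private federated learning, clients repeatedly send noisy high-dimensional vectors to a server. The noise is usually Gaussian, and the privacy spent over many rounds is tracked with Rényi differential privacy (RDP) [17], zero-concentrated differential privacy (zCDP) [4] or Gaussian differential privacy (GDP) [5]. A noisy output $Z$ carries little information about the data $X$, so with shared randomness it can be described in about $I(X;Z)$ nats [11, 15]. However, the server then sees the description and the shared randomness, which may reveal more than $Z$ does. How much privacy must be given up in return for a short description?

Liu, Chen, Özgür and Li [16] gave the first answer that is exact and applies to all mechanisms. Their PPR has a parameter $\alpha>1$ and sends an index $K$ with
$$\mathbb E[\ln K]\le I(X;Z)+\frac{\ln 3.56}{\min\{(\alpha-1)/2,\,1\}}.$$
It turns $(\varepsilon,\delta)$-differential privacy (DP) into $(2\alpha\varepsilon,2\delta)$-DP [16, Theorems 4.3, 4.5 and 4.6]. For the Gaussian mechanism, this is the tail behavior that one would get with less than half the noise. They also prove $(\alpha\varepsilon+\tilde\varepsilon,2(\delta+\tilde\delta))$-DP when $\alpha$ is very close to $1$ [16, Theorem 4.8]. The overhead in the bound above is then at least $169\ln(1/\tilde\delta)/(\tilde\delta\tilde\varepsilon^2)$, which diverges as $\tilde\delta\to0$. Since GDP and zCDP constrain the whole tail of the privacy loss, neither result nearly preserves them.

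### Our contribution

CPR changes only the encoder of PPR. The simulation remains exact, and the decoder still does not need to know the mechanism.

**Privacy.** With one choice of parameters depending only on $\eta$, CPR maps $\mu$-GDP to $(1+\eta)\mu$-GDP and $\rho$-zCDP to $(1+\eta)^2\rho$-zCDP, for all $\mu$ and $\rho$ (Theorem 4.6). A similar statement holds for RDP of a given order. The pure $2\alpha\varepsilon$ guarantee of PPR is retained. For approximate DP, the dependence of the overhead on $\tilde\delta$ falls from $\ln(1/\tilde\delta)/\tilde\delta$ to $\ln\ln(1/\tilde\delta)$ (Theorem 4.8).

**Communication efficiency.** The multiplier $1+\eta$ costs at most $1/\eta+4\ln(1/\eta)+13$ nats in $\mathbb E[\ln K]$. This does not depend on the mechanism or on the size of the database.

**Optimality.** The coefficient of $1/\eta$ cannot be reduced, even by a scheme designed only for the Gaussian mechanism (Theorem 4.7).

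PPR selects a sample by an exponential mechanism, and its factor $2$ comes from the normalizing constant, which a single sample can dominate. We cap all scores at an average of $m$ order statistics, so that no sample has more than $O(1/m)$ influence on the normalizer. This holds for every realization of the samples. We then interpolate between two neighboring output distributions and show that the change in the log-normalizer is sub-Gaussian, with variance proxy $O(\rho/m)$.

**Notations.** Information is measured in nats unless bits are mentioned. We write $a_+=\max\{a,0\}$, $D_\lambda$ for the Rényi divergence of order $\lambda$, and $D=D_1$ for the KL divergence. $G$ is a standard normal variable. All spaces are standard Borel.

## 2 Related Work

**Generic compression of DP mechanisms.** Feldman and Talwar [6] compress local randomizers using pseudorandom generators, under computational assumptions. Shah et al. [19] and Triastcyn et al. [20] use importance sampling, the latter with Rényi accounting. These methods only approximate the target distribution. The observation that a concentrated normalizer removes the factor $2$ outside a failure event appears in [19] and [16].

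To our knowledge, the guarantees of [16] are the best published ones for exact simulation of general mechanisms. The step-limited PPR of Flamich et al. [7] keeps the factor $2\alpha$, and their application replaces Gaussian noise by Laplace noise in order to use it. Bang and Lee [1] obtain exact simulation with little or no loss in pure local DP for a particular family of randomized response channels. Rowan et al. [18] simulate finite-input channels exactly and apply this to central DP.

**Channel simulation.** Without privacy, $I(X;Z)+O(\ln(I(X;Z)+2))$ nats suffice [11, 15]; see [8, 14] for recent refinements. Both PPR and CPR are built on the Poisson functional representation of Li and El Gamal [15].

**Techniques.** Capping weights to limit individual influence is familiar from smooth boosting, and was used in DP by Hsu et al. [12]. Differentiating along a geometric path of distributions is the idea behind path sampling [9]. Lemma E.1 is a hypercontractivity argument in the style of [3, 10]. Our lower bound uses Barron's pointwise coding argument [2] and Ingster's second-moment method for Gaussian mixtures.

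## 3 Preliminaries

A mechanism is a conditional distribution $P_{Z|X}$, and we write $P_x=P_{Z|X}(\cdot|x)$. The inputs carry an arbitrary symmetric neighbor relation. Local DP is the case where all pairs are neighbors.

For distributions $P,P'$ with privacy loss $\ell=\ln(\mathrm dP/\mathrm dP')$, which may equal $+\infty$, let
$$\delta_{P,P'}(\varepsilon):=\sup_{\mathcal S}\big(P(\mathcal S)-e^\varepsilon P'(\mathcal S)\big)=1-\mathbb E_P\,e^{-(\ell-\varepsilon)_+}.$$
For the pair $\mathcal N(\mu,1),\mathcal N(0,1)$ this equals
$$\delta_\mu(\varepsilon):=1-\mathbb E\,e^{-(\mu G+\mu^2/2-\varepsilon)_+}=\Pr\Big(G>\frac\varepsilon\mu-\frac\mu2\Big)-e^\varepsilon\Pr\Big(G>\frac\varepsilon\mu+\frac\mu2\Big).\tag{1}$$

**Definition 3.1 (Privacy notions).** A mechanism satisfies each notion below if the stated condition holds for all neighbors $x,x'$.

- $(\varepsilon,\delta)$-DP: $\delta_{P_x,P_{x'}}(\varepsilon)\le\delta$. The case $\delta=0$ is $\varepsilon$-DP.
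- $\mu$-GDP: $\delta_{P_x,P_{x'}}(\varepsilon)\le\delta_\mu(\varepsilon)$ for all $\varepsilon\ge0$.
- $(\lambda,\varepsilon)$-RDP, where $\lambda>1$: $D_\lambda(P_x\|P_{x'})\le\varepsilon$.
- $\rho$-zCDP: $D_\lambda(P_x\|P_{x'})\le\lambda\rho$ for all $\lambda>1$.

This form of GDP is equivalent to the definition by trade-off functions, and $\mu$-GDP implies $\mu^2/2$-zCDP [5].

**Definition 3.2 (Exact scheme).** An exact scheme has shared randomness $W$ independent of the input, a randomized encoder producing a message $M$ from $(x,W)$, and a decoder $g$ with $g(W,M)\sim P_x$ for every $x$. The scheme satisfies a privacy notion if the mechanism $x\mapsto(W,M)$ does. It is *prefix-free* if, for each value of $W$, the messages form a prefix-free set of bit strings.

A decoder's own coins can be included in $W$ without affecting privacy.

## 4 Capped Poisson Representation

Fix a proposal distribution $Q$. Let $Z_1,Z_2,\ldots$ be i.i.d. from $Q$, and let $T_1<T_2<\cdots$ be an independent Poisson process of rate $1$. For $P\ll Q$ with density $r=\mathrm dP/\mathrm dQ$, define the *scores*
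$$u_i:=\ln\big(r(Z_i)/T_i\big)\in[-\infty,\infty).$$
List the finite scores as $u_{(1)}>u_{(2)}>\cdots$, and let $Z_{(j)}$ be the sample with score $u_{(j)}$.

**Fact 4.1 (Poisson functional representation [15]; see [16, Appendix A]).** *The points $\Gamma_j:=e^{-u_{(j)}}$ form a Poisson process of rate $1$. The samples $Z_{(j)}$ are i.i.d. from $P$ and independent of $(\Gamma_j)_j$.*

**Capped Poisson representation.** The parameters are a real $\alpha>1$ and an integer $m\ge2$. We assume $P_x\ll Q$ for all $x$.

1. The shared randomness is $(Z_i)_i$.
2. On input $x$, the encoder does the following.
   - It draws $(T_i)_i$ and forms the scores $u=(u_i)_i$ for $P=P_x$.
   - It computes the cap and the log-normalizer
   $$\tau(u):=\frac1m\sum_{j=m+1}^{2m}u_{(j)},\qquad \Psi(u):=\frac1\alpha\ln\sum_i e^{\alpha\min\{u_i,\tau(u)\}}.$$
   - It uses local randomness to draw $K=k$ with probability
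   $$\pi_k(u):=\exp\big(\alpha\min\{u_k,\tau(u)\}-\alpha\Psi(u)\big),$$
   and sends $K$.
3. The decoder outputs $Z_K$.

The series converges almost surely because $\Gamma_j/j\to1$ and $\alpha>1$. Replacing $\tau$ by $+\infty$ gives PPR. Appendix A proves the next proposition and gives a finite-time implementation when $r$ is bounded.

**Proposition 4.2.** *CPR is exact: $Z_K\sim P_x$ for every $x$.*

The cap costs about $\ln m$ nats, as we prove in Appendix B.

**Theorem 4.3 (Compression size of CPR).** *For every input $x$,*
$$\mathbb E[\ln K]\le D(P_x\|Q)+\frac{1+1/m}{\alpha-1}+\ln(2m)+1.$$

For random $X$ and $Q=P_Z$, the first term averages to $I(X;Z)$. If $\mathbb E[\log_2K]\le b$, a Shannon code for the Zipf distribution with exponent $1+1/b$ has expected length at most
$$b+\log_2(b+1)+2\ \text{ bits}\tag{2}$$
(see [15]).

We now state the privacy guarantees, which are proved in Appendices C–E. The proofs treat each pair of inputs separately, and they remain valid if the decoder also learns $(T_i)_i$.

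**Theorem 4.4 (zCDP and RDP of CPR).**

*(a) If $P_{Z|X}$ is $\rho$-zCDP, then CPR is $\beta^2\rho$-zCDP, where $\beta=\alpha(1+\sqrt{8/m})$.*

*(b) If $P_{Z|X}$ is $(\lambda,\varepsilon)$-RDP, then CPR is $(1+(\lambda-1)/\beta,\ \beta^2\varepsilon)$-RDP, where $\beta=\alpha(1+2\sqrt{(\lambda+1)/m})$.*

**Theorem 4.5 (GDP of CPR).** *Suppose $\gamma:=43\alpha/\sqrt m\le\alpha-1$. If $P_{Z|X}$ is $\mu$-GDP, then CPR is $(\alpha+\gamma)\mu$-GDP.*

Combining these gives our main result.

**Theorem 4.6 (Vanishing privacy loss).** *Let $\eta\in(0,1]$, $\alpha=1+\eta/(1+\eta)$ and $m=\lceil(129/\eta^2)^2\rceil$. Then CPR is exact, and for every $x$,*
$$\mathbb E[\ln K]\le D(P_x\|Q)+\frac1\eta+4\ln\frac1\eta+13.$$
*CPR is $(1+\eta)\mu$-GDP whenever $P_{Z|X}$ is $\mu$-GDP. It is $(1+\eta)^2\rho$-zCDP whenever $P_{Z|X}$ is $\rho$-zCDP.*

*Proof.* We have $\gamma\le\alpha\eta^2/3\le\eta^2/(1+\eta)\le\alpha-1$, and so $\alpha+\gamma\le1+\eta$. Privacy follows from Theorems 4.4(a) and 4.5. The size bound follows from Theorem 4.3, since $1/(\alpha-1)=1+1/\eta$, $(1+1/\eta)/m<0.01$ and $\ln(2m)\le4\ln(1/\eta)+10.5$. ∎

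In the same way, Theorem 4.4(b) gives $\beta\le1+\eta$ with overhead $1/\eta+4\ln(1/\eta)+\ln\lambda+O(1)$.

An overhead of $1/\eta$ cannot be avoided. The reason is that the length of a nearly optimal message tracks the information density of $(X,Z)$, which is itself sensitive. The following is proved in Appendix F.

**Theorem 4.7 (Lower bound).** *Fix $\mu>0$. Consider the $\mu$-GDP mechanism $P_x=\mathcal N(x,\mathbb I_d)$ on $\mathbb R^d$, where $x,x'$ are neighbors if $\|x-x'\|_2\le\mu$. Let $X\sim\mathcal N(0,\mathbb I_d)$. For all sufficiently small $\eta$ and all $d\ge\eta^{-4}$, every exact prefix-free scheme that is $(1+\eta)^2\mu^2/2$-zCDP has*
$$\mathbb E[|M|]\ln2\ \ge\ I(X;Z)+\frac1\eta-C_\mu\,\eta^{-2/3}\ln^2\frac1\eta,$$
*where $|M|$ is the number of bits and $C_\mu$ depends only on $\mu$. In particular, this applies to every exact prefix-free $(1+\eta)\mu$-GDP scheme.*

For $d=\lceil\eta^{-4}\rceil$ we have $I(X;Z)=(d/2)\ln2$, so the logarithmic term in (2) is $O(\ln(1/\eta))$. The optimal worst-case overhead in Theorem 4.6 is therefore $(1+o(1))/\eta$ nats. This holds for both GDP and zCDP, at every fixed privacy level.

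Finally, CPR also gives pure and approximate DP. The proof is in Appendix G.

**Theorem 4.8 ($\varepsilon$-DP and $(\varepsilon,\delta)$-DP of CPR).**

*(a) If $P_{Z|X}$ is $\varepsilon$-DP, then CPR is $2\alpha\varepsilon$-DP.*

*(b) Let $\tilde\varepsilon,\tilde\delta\in(0,1]$ and $m\ge48\alpha^2\tilde\varepsilon^{-2}\ln(4/\tilde\delta)$. If $P_{Z|X}$ is $(\varepsilon,\delta)$-DP, then CPR is $(\alpha\varepsilon+\tilde\varepsilon,\ \alpha\delta+\tilde\delta)$-DP.*

Part (a) holds pair by pair, so it also covers metric privacy. In part (b), the choice $\alpha=1+\min\{1,\tilde\varepsilon/\varepsilon\}$ gives $(\varepsilon+2\tilde\varepsilon,2\delta+\tilde\delta)$-DP with overhead
$$O(1+\varepsilon/\tilde\varepsilon)+2\ln(1/\tilde\varepsilon)+\ln\ln(4/\tilde\delta).$$
The corresponding overhead in [16] has order $\ln(1/\tilde\delta)/(\tilde\delta\tilde\varepsilon^2)$.

## 5 Applications to Distributed Mean Estimation

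We use the setting of [16, Section 5]. Each of $n$ clients holds $x_i\in\mathbb R^d$ with $\|x_i\|_2\le C$. Each client independently simulates $P_x=\mathcal N(x,\frac{\sigma^2}{n}\mathbb I_d)$ with proposal $Q=\mathcal N(0,(\frac{C^2}d+\frac{\sigma^2}n)\mathbb I_d)$. The server releases the average of the decoded vectors. Neighboring datasets differ by replacing one client's vector.

**Corollary 5.1 (CPR-compressed Gaussian mechanism).** *With the parameters of Theorem 4.6:*

- *The released average is unbiased, has mean squared error $\sigma^2d/n^2$, and is $(2C/\sigma)$-GDP.*
- *The server's view of each client is locally $(1+\eta)\,2C\sqrt n/\sigma$-GDP.*
- *Each index satisfies $\mathbb E[\ln K]\le\frac d2\ln\big(1+\frac{C^2n}{d\sigma^2}\big)+\frac1\eta+4\ln\frac1\eta+13$.*

*Proof.* By exactness, the decoded vectors sum to a $\mathcal N(\sum_ix_i,\sigma^2\mathbb I_d)$ vector, which gives the first claim. The local mechanism is $2C\sqrt n/\sigma$-GDP, and $D(P_x\|Q)\le\frac d2\ln(1+\frac{C^2n}{d\sigma^2})$ by [16, Appendix H]. Apply Theorem 4.6. ∎

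GDP parameters add in squares under adaptive composition [5]. Hence, with fresh randomness in each round, the total parameter stays within a factor $1+\eta$ of the uncompressed one after any number of rounds. The same holds if a vector is split into chunks to save time, as in the sliced PPR of [16], although the communication overhead is then paid for each chunk.

## 6 Limitations

Like PPR, CPR can take time exponential in $I(X;Z)$, and its finite-time implementation needs a bound on $\mathrm dP_x/\mathrm dQ$. It must also find the $2m$ highest scores. We have not optimized the constants or run experiments.

We do not improve the factor $2\alpha$ for pure DP. Our approximate DP guarantee needs $m$ to depend on $\tilde\varepsilon$ and $\tilde\delta$, whereas the $(2\alpha\varepsilon,2\delta)$ guarantee of PPR has no such parameter. The lower bound uses a bounded-distance neighbor relation, so a smaller overhead may be possible when all inputs are neighbors.

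## 7 Conclusion

Any mechanism can be compressed exactly while its Gaussian or concentrated privacy parameter grows by a factor arbitrarily close to $1$. The optimal price of the multiplier $1+\eta$ on $\mu$ or $\sqrt\rho$ is $(1+o(1))/\eta$ nats, and CPR attains it. The second-order term of this price remains open.

## A Proof of Proposition 4.2 and a Finite-Time Algorithm

Let $J$ be the rank of the score $u_K$. Given all samples and times, the law of $J$ depends only on $(\Gamma_j)_j$. By Fact 4.1, $J$ is independent of $(Z_{(j)})_j$. Hence $Z_K=Z_{(J)}\sim P$. ∎

Suppose now that $r\le r^*$. As in [16], attach i.i.d. $\mathrm{Exp}(1)$ marks $E_i$ to the points. The index minimizing $E_ie^{-\alpha\min\{u_i,\tau\}}$ has law $\pi(u)$, and it can be found as follows.

1. Generate points in order, and stop at the first $n$ for which $2m$ of the scores exceed $\ln(r^*/T_n)$. No later score exceeds this value, so $\tau$ is now known. Let $y$ be the minimum of the objective over $i\le n$.
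2. Call a later point a *candidate* if $E_i\le y(r^*/T_i)^\alpha$. Only candidates can improve on $y$. They form a Poisson process of total intensity at most $y\int_{T_n}^\infty(r^*/t)^\alpha\,\mathrm dt<\infty$. Generate all of them.
3. The other later points form an independent Poisson process. Generate it up to the last candidate, which determines the indices of the candidates and hence their samples. Return the minimizer among the first $n$ points and the candidates.

Each step terminates almost surely.

## B Proof of Theorem 4.3

Let $N(t)=|\{i:T_i\le t\}|$ and $A=\sup_{t>0}N(t)/t$. The process $N(t)/t$ is a reverse martingale with mean $1$. Doob's inequality gives $\Pr(A>a)\le1/a$, and so $\mathbb E[(\ln A)_+]\le1$. Since $K=N(T_K)\le AT_K$ and $T_K=r(Z_K)\Gamma_J$,
$$\ln K\le(\ln A)_++\ln r(Z_K)+\ln\Gamma_{2m}+\big(\ln(\Gamma_J/\Gamma_{2m})\big)_+.$$
By exactness, $\mathbb E\ln r(Z_K)=D(P\|Q)$. By Jensen's inequality, $\mathbb E\ln\Gamma_{2m}\le\ln(2m)$.

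To bound the last term, condition on $\Gamma_1,\ldots,\Gamma_{2m}$. This fixes $\theta:=e^{-\tau}\in[\Gamma_{m+1},\Gamma_{2m}]$. Put $w(t)=\min\{1,(\theta/t)^\alpha\}$ and $S=\sum_jw(\Gamma_j)\ge m$, so that rank $j$ is chosen with probability $w(\Gamma_j)/S$.

The remaining points form a rate-one Poisson process on $(\Gamma_{2m},\infty)$. For $f\ge0$ vanishing on $[0,\Gamma_{2m}]$, the Mecke equation [13, Theorem 4.1] gives
$$\mathbb Ef(\Gamma_J)=\int_{\Gamma_{2m}}^\infty f(t)\,w(t)\,\mathbb E\Big[\frac1{S+w(t)}\Big]\mathrm dt.$$
Let $c=\mathbb E[1/S]$. The expectation inside the integral lies between $c/(1+1/m)$ and $c$. Taking $f=\mathbf 1_{(\Gamma_{2m},\infty)}$ shows that $c\int_{\Gamma_{2m}}^\infty w\le1+1/m$. Taking $f(t)=(\ln(t/\Gamma_{2m}))_+$, and using $w(t)\propto t^{-\alpha}$ on this range, we get
$$\mathbb E\big(\ln(\Gamma_J/\Gamma_{2m})\big)_+\le\frac{c}{\alpha-1}\int_{\Gamma_{2m}}^\infty w\le\frac{1+1/m}{\alpha-1}.\qquad∎$$

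## C The Privacy Loss of CPR

Fix two neighbors with output distributions $P,P'$. Let $r,r'$ be their densities, and let $u,u'$ be their scores, built from the same $(Z_i,T_i)_i$. Let $V,V'$ be the corresponding laws of $((Z_i,T_i)_i,K)$. By post-processing, it suffices to prove the privacy bounds for $V,V'$. Define
$$L=\ln\frac{\mathrm dV}{\mathrm dV'}=\ln\frac{\pi_K(u)}{\pi_K(u')},\qquad \ell(z)=\ln\frac{r(z)}{r'(z)},\qquad \ell=\ell(Z_K)=u_K-u_K',$$
$$B_1=\Psi(u')-\Psi(u),\qquad B_2=(\Psi-\tau)(u')-(\Psi-\tau)(u),\qquad B=\max\{|B_1|,|B_2|\}.$$
We have $Z_K\sim P$ under $V$, and $Z_K\sim P'$ under $V'$. The pair $(B_1,B_2)$ does not involve $K$, so it has the same law under both.

The difference $\min\{u_K,\tau(u)\}-\min\{u'_K,\tau(u')\}$ lies between $\ell$ and $\tau(u)-\tau(u')$. Therefore
$$L/\alpha\ \text{ lies between }\ \ell+B_1\ \text{ and }\ B_2.\tag{3}$$
In particular,
$$L\le\alpha\big(\ell_++\max\{B_1,B_2\}\big)\le\alpha(\ell_++B),\qquad -L\le\alpha\big((-\ell)_++B\big).\tag{4}$$

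The next lemma shows that $B_1$ and $B_2$ are small on the scale of $\ell$, including in the far tail. Write $\Delta(\lambda)=\max\{D_\lambda(P\|P'),D_\lambda(P'\|P)\}$.

**Lemma C.1 (Stability of the normalizer).** *Suppose $\Delta(\lambda)<\infty$ for some $\lambda>1$. Then for $j=1,2$ and all $s\in\mathbb R$,*
$$\ln\mathbb Ee^{sB_j}\le\frac{2s^2}{m}\,\Delta\Big(1+\frac{2|s|}m\Big).\tag{5}$$
*If $\Delta(\lambda)\le\lambda\rho$ for all $\lambda>1$, then for all $s\in\mathbb R$,*
$$\ln\mathbb Ee^{sB_j}\le\frac{8\rho s^2}{3m}.\tag{6}$$

*Proof.* The distributions $P,P'$ are mutually absolutely continuous. We discard the points where both densities vanish.

*Step 1: interpolation.* Let $\kappa(t)=\ln\int r^t(r')^{1-t}\,\mathrm dQ$. This function is convex, is smooth on a neighborhood of $[0,1]$, and has $\kappa(0)=\kappa(1)=0$. For $t\in[0,1]$, let $P^t$ have density $r^t(r')^{1-t}e^{-\kappa(t)}$. Its scores satisfy
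$$u_i(t)=tu_i+(1-t)u'_i-\kappa(t),\qquad \frac{\mathrm d}{\mathrm dt}u_i(t)=\ell(Z_i)-\kappa'(t).$$
For $Z\sim P^t$, the variable $\ell(Z)-\kappa'(t)$ has cumulant generating function
$$\Lambda_t(a)=\kappa(t+a)-\kappa(t)-a\kappa'(t).$$
This is nonnegative and convex, with $\Lambda_t(0)=0$. Since $\int_0^1\kappa'=0$,
$$H(a):=\int_0^1\Lambda_t(a)\,\mathrm dt=\int_0^1\big(\kappa(t+a)-\kappa(t)\big)\mathrm dt.$$

*Step 2: differentiation along the path.* Almost surely, $t\mapsto\tau(u(t))$ and $t\mapsto\Psi(u(t))$ are absolutely continuous. To see this, remove the common shift $-\kappa(t)$, which passes through both functions. The scores are then affine in $t$.

Since $\sum_ie^{\alpha\max\{u_i,u'_i\}}<\infty$, only finitely many indices are ever among the top $2m$ on $[0,1]$. Thus $\tau$ and the capped scores of these indices are piecewise affine. The other indices are never capped. They contribute a uniformly convergent sum of exponentials to $e^{\alpha\Psi}$. That sum is convex and continuous on $[0,1]$, and can be differentiated term by term on $(0,1)$.

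For fixed $t$, almost surely the scores are distinct and none equals the cap, since $m\ge2$. Let $p$ be the total $\pi$-probability of the scores above the cap. The partial derivatives at $u(t)$ are
$$\partial_i\tau=\frac1m\mathbf 1\{m<\operatorname{rank}(i)\le2m\},\qquad \partial_i\Psi=\pi_i\mathbf 1\{u_i(t)<\tau\}+p\,\partial_i\tau.$$
At least $m$ scores are capped, so $\pi_i\le1/m$ for every $i$. Consequently:

- the numbers $\partial_i\Psi$ lie in $[0,2/m]$ and sum to $1$;
- the positive and negative parts of $\partial_i(\Psi-\tau)=\pi_i\mathbf 1\{u_i(t)<\tau\}-(1-p)\partial_i\tau$ each have entries at most $1/m$ and sum at most $1$.

Let $F_1=\Psi$ and $F_2=\Psi-\tau$. By Fubini's theorem, almost surely the chain rule holds for almost every $t$. Hence
$$B_j=\int_0^1\xi_{j,t}\,\mathrm dt,\qquad \xi_{j,t}:=-\sum_i\partial_iF_j(u(t))\,\big(\ell(Z_i)-\kappa'(t)\big).$$

*Step 3: exponential moments.* Fix $t$ and order the sum by rank. Its coefficients depend only on the ordered scores. By Fact 4.1 applied to $P^t$, the ordered samples are i.i.d. from $P^t$ and independent of these coefficients.

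Condition on the ordered scores, and apply Fatou's lemma to the partial sums. Using $\Lambda_t(\theta a)\le\theta\Lambda_t(a)$ for $\theta\in[0,1]$ together with the two properties above, we obtain $\mathbb Ee^{s\xi_{j,t}}\le e^{c_j(t)}$, where
$$c_1(t)=\tfrac m2\Lambda_t(-2s/m),\qquad c_2(t)=m\Lambda_t(s/m)+m\Lambda_t(-s/m).$$
If $\int_0^1c_j<\infty$, Jensen's inequality gives
$$\mathbb E\exp\int_0^1\big(s\xi_{j,t}-c_j(t)\big)\mathrm dt\le\int_0^1\mathbb Ee^{s\xi_{j,t}-c_j(t)}\,\mathrm dt\le1.$$
So in all cases,
$$\ln\mathbb Ee^{sB_1}\le\tfrac m2H(-2s/m),\qquad \ln\mathbb Ee^{sB_2}\le mH(s/m)+mH(-s/m).\tag{7}$$

*Step 4: bounding $H$.* Exchanging $P$ and $P'$ replaces $H(a)$ by $H(-a)$, so let $a>0$. For $y\ge0$ we have $\kappa(1+y)=yD_{1+y}(P\|P')$. By convexity, $\kappa(y)\ge y\kappa'(0)=-yD(P'\|P)$. Whenever $\Delta(1+a)<\infty$, it follows that
$$H(a)=\int_0^a\big(\kappa(1+y)-\kappa(y)\big)\mathrm dy\le\int_0^ay\big(\Delta(1+y)+\Delta(1)\big)\mathrm dy\le a^2\Delta(1+a).$$
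With (7), this proves (5).

Now assume $\Delta(\lambda)\le\lambda\rho$ for all $\lambda>1$. For $a\le1$, the last integral is at most $\rho(a^2+a^3/3)$. For $a\ge1$, the definition of $H$ gives
$$H(a)\le\rho\int_0^1\big((t+a)(t+a-1)+t\big)\mathrm dt=\rho\big(a^2+\tfrac13\big).$$
In both cases $H(a)\le\frac43\rho a^2$, and (7) proves (6). ∎

## D Proof of Theorem 4.4

Put $\gamma=\beta-\alpha$ and $q=\alpha^2/(\gamma^2m)$. Let $\varepsilon_0=\rho$ in part (a) and $\varepsilon_0=\varepsilon$ in part (b), so that $D(P\|P')\le\varepsilon_0$. Letting $s\to0$ from both sides in (5) gives $\mathbb EB_j=0$ and $\mathbb EB_j^2\le4\varepsilon_0/m$. Hence $\mathbb EB^2\le8\varepsilon_0/m$.

**The KL divergence.** For $y\ge0$, let $h_1(y)=y-1+e^{-y}$ and $h_2(y)=1-(1+y)e^{-y}$. Splitting $D(V\|V')=\mathbb E_V[L-1+e^{-L}]$ according to the sign of $L$ gives
$$D(V\|V')=\mathbb E_Vh_1(L_+)+\mathbb E_{V'}h_2((-L)_+).$$
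The same identity holds for $D(P\|P')$, with $\ell$ in place of $L$.

Both $h_i$ are increasing. The ratios
$$\frac{h_1(y)}{y^2}=\int_0^1(1-w)e^{-wy}\,\mathrm dw,\qquad \frac{h_2(y)}{y^2}=\int_0^1we^{-wy}\,\mathrm dw$$
are nonincreasing and at most $1/2$. It follows that $\sqrt{h_i(\alpha(y+b))}\le\alpha\big(\sqrt{h_i(y)}+b/\sqrt2\big)$ for $y,b\ge0$. By the Cauchy–Schwarz inequality,
$$h_i(\alpha(y+b))\le\alpha\beta\,h_i(y)+\frac{\alpha^2\beta}{2\gamma}b^2.$$
Together with (4), this yields
$$D(V\|V')\le\alpha\beta D(P\|P')+8q\beta\gamma\varepsilon_0.\tag{8}$$

**Higher orders.** Let $s>0$ and $c=s\alpha\beta/\gamma$. The function $\psi(y)=e^y-1-y$ is convex and nonnegative, with $\psi(0)=0$. By (3), for some random $\theta\in[0,1]$,
$$sL=\frac\alpha\beta\,\theta s\beta\ell+\frac\gamma\beta\,c\big(\theta B_1+(1-\theta)B_2\big).$$
Therefore
$$\psi(sL)\le\frac\alpha\beta\psi(s\beta\ell)+\frac\gamma\beta\big(\psi(cB_1)+\psi(cB_2)\big).$$

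We have $\mathbb E_V\psi(s\beta\ell)=e^{\kappa(1+s\beta)}-1-s\beta D(P\|P')$. If $\chi$ bounds $\ln\mathbb Ee^{cB_j}$ for both $j$, then
$$\mathbb E[\psi(cB_1)+\psi(cB_2)]\le2(e^\chi-1)\le e^{2\chi}-1.$$
Substituting these and (8) into $\mathbb E_Ve^{sL}=1+sD(V\|V')+\mathbb E_V\psi(sL)$, and writing $y=s\varepsilon_0$, gives
$$\mathbb E_Ve^{sL}\le\frac\alpha\beta e^{\kappa(1+s\beta)}+\frac\gamma\beta e^{2\chi}+y\big(\alpha(\beta-1)+8q\beta\gamma\big).\tag{9}$$

We also use the following inequality, valid for $b\in[0,1]$ and $y\ge0$:
$$\frac\alpha\beta e^{\beta y}+\frac\gamma\beta e^{b\beta y}+y\big(\alpha(\beta-1)+(1-b)\beta\gamma\big)\le e^{\beta^2y}.\tag{10}$$
Indeed, the two sides agree at $y=0$, and the derivative of the left side is at most $(\alpha\beta+\gamma\beta)e^{\beta^2y}=\beta^2e^{\beta^2y}$.

**Part (a).** Here $q=1/8$ and $\kappa(1+s\beta)\le\beta y+\rho s^2\beta^2$. By (6), we can take $\chi=\rho s^2\beta^2/3$. The right side of (9) is then at most $e^{\rho s^2\beta^2}$ times the left side of (10) with $b=0$. Thus $\mathbb E_Ve^{sL}\le e^{\beta^2\rho s(1+s)}$. This says that $D_{1+s}(V\|V')\le\beta^2\rho(1+s)$ for all $s>0$.

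**Part (b).** Here $q=1/(4(\lambda+1))$. Take $s=(\lambda-1)/\beta$ and $b=(\lambda-1)/(\lambda+1)$. Then $8q=1-b$ and $\kappa(1+s\beta)\le\beta y$.

Since $c=(\lambda-1)\sqrt{qm}$, we have $2c/m\le\lambda-1$. So (5) allows $2\chi=4q(\lambda-1)^2\varepsilon=b\beta y$. Now (9) and (10) give $D_{1+s}(V\|V')\le\beta^2\varepsilon$. ∎

## E Proof of Theorem 4.5

Let $\mathcal E_\mu(\varepsilon)=-\ln(1-\delta_\mu(\varepsilon))$. We need two facts about this function.

**Lemma E.1.** *For $\beta\ge1$ and $\varepsilon\ge0$, we have $\beta\,\mathcal E_\mu(\varepsilon)\le\mathcal E_{\beta\mu}(\beta\varepsilon)$.*

*Proof.* Fix $x\ge0$, and let $f=(G+\mu/2-x)_+$ and $g(\mu)=\mathcal E_\mu(x\mu)=-\ln\mathbb Ee^{-\mu f}$. It suffices to show that $g(\mu)/\mu$ is nondecreasing.

Let $\nu$ have density $e^{g(\mu)-\mu f}$ with respect to $\nu_0=\mathcal N(0,1)$. Then
$$g'(\mu)=\mathbb E_\nu f+\frac\mu2\nu(f>0),\qquad D(\nu\|\nu_0)=g(\mu)-\mu\mathbb E_\nu f.$$
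The Gaussian logarithmic Sobolev inequality [10] states that $D(\nu\|\nu_0)\le\frac12\mathbb E_\nu[((\ln\frac{\mathrm d\nu}{\mathrm d\nu_0})')^2]$. Here the right side equals $\frac{\mu^2}2\nu(f>0)$. Hence
$$\mu g'(\mu)-g(\mu)=\frac{\mu^2}2\nu(f>0)-D(\nu\|\nu_0)\ge0.\qquad∎$$

**Lemma E.2.** *Let $c=1/26$, and suppose $\Pr(\tilde B>y)\le2e^{-y^2/(2c^2\mu^2)}$ for all $y\ge0$. Then $\ln\mathbb Ee^{(\tilde B-\varepsilon)_+}\le\mathcal E_\mu(\varepsilon)$ for all $\varepsilon\ge0$.*

*Proof.* Let $x=\varepsilon/\mu$. Since $1/(2c^2)=338$, integrating the tail gives
$$U:=\mathbb Ee^{(\tilde B-\varepsilon)_+}-1\le2\mu\int_0^\infty e^{\mu w-338(x+w)^2}\mathrm dw.\tag{11}$$

*Case 1: $x\ge\mu/8$.* For $z\ge0$ we have $\Pr(G>z)\ge\frac14e^{-z^2}$. This follows by restricting Craig's formula $\Pr(G>z)=\frac1\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\theta)}\mathrm d\theta$ to $\theta\ge\pi/4$. Thus
$$\delta_\mu(\varepsilon)=\mu\int_0^\infty e^{-\mu w}\Pr\big(G>x+w-\tfrac\mu2\big)\mathrm dw\ge\frac\mu4\int_0^\infty e^{-\mu w-(x+w)^2}\mathrm dw.$$
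Rescaling the variable in (11) gives
$$U\le\frac\mu4\int_0^\infty e^{\mu w/8-338(x+w/8)^2}\mathrm dw.$$
The second integrand is at most the first, because
$$\tfrac98\mu w+(x+w)^2\le x^2+11xw+w^2\le338(x+w/8)^2.$$
So $\ln(1+U)\le U\le\delta_\mu(\varepsilon)\le\mathcal E_\mu(\varepsilon)$.

*Case 2: $x<\mu/8$.* Dropping $x$ in (11) and integrating over $\mathbb R$ gives $U\le2\sqrt{2\pi}\,c\mu\,e^{c^2\mu^2/2}$. Hence
$$\ln(1+U)\le2\sqrt{2\pi}\,c\mu+c^2\mu^2/2.$$

For $v\in[\mu/2,\mu]$, let $a_v=v/2-\varepsilon/v$. Since $\varepsilon<\mu^2/8$, we have $0\le a_v\le v$, and so
$$1-\delta_v(\varepsilon)=\mathbb Ee^{-v(G+a_v)_+}\le\mathbb Ee^{-a_v(G+a_v)}=e^{-a_v^2/2}.$$
At $v=\mu$ we have $a_\mu\ge3\mu/8$, which gives $\mathcal E_\mu(\varepsilon)\ge9\mu^2/128$.

Differentiating (1) gives $\partial_v\delta_v(\varepsilon)=e^{-a_v^2/2}/\sqrt{2\pi}$. Therefore $\partial_v\mathcal E_v(\varepsilon)\ge1/\sqrt{2\pi}$ on $[\mu/2,\mu]$, and $\mathcal E_\mu(\varepsilon)\ge\mu/(2\sqrt{2\pi})$. Combining the two lower bounds,
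$$\ln(1+U)\le\big(8\pi c+\tfrac{64}9c^2\big)\mathcal E_\mu(\varepsilon)\le\mathcal E_\mu(\varepsilon).\qquad∎$$

*Proof of Theorem 4.5.* Let $\beta=\alpha+\gamma$ and $\tilde B=(\alpha/\gamma)\max\{B_1,B_2\}$. The mechanism is $\mu^2/2$-zCDP. By (6), each $(\alpha/\gamma)B_j$ is sub-Gaussian with variance proxy $8\mu^2/(3\cdot43^2)\le(\mu/26)^2$. By the Chernoff and union bounds, $\tilde B$ satisfies the hypothesis of Lemma E.2.

Fix $\varepsilon\ge0$, and put $A_1=(\ell-\varepsilon)_+$ and $A_2=(\tilde B-\varepsilon)_+$. By (4),
$$(L-\beta\varepsilon)_+\le\alpha A_1+\gamma A_2.$$
Under $V$, apply Hölder's inequality and then Jensen's inequality, using $\gamma\le\alpha-1$:
$$(\mathbb Ee^{-A_1})^\alpha\le\mathbb E\big[e^{-\alpha A_1-\gamma A_2}\big]\big(\mathbb Ee^{\gamma A_2/(\alpha-1)}\big)^{\alpha-1}\le\mathbb E\big[e^{-\alpha A_1-\gamma A_2}\big](\mathbb Ee^{A_2})^\gamma.$$
Since the mechanism is $\mu$-GDP, $\mathbb Ee^{-A_1}\ge e^{-\mathcal E_\mu(\varepsilon)}$. By Lemma E.2, $\mathbb Ee^{A_2}\le e^{\mathcal E_\mu(\varepsilon)}$. Using Lemma E.1, we conclude that
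$$1-\delta_{V,V'}(\beta\varepsilon)\ge\mathbb Ee^{-\alpha A_1-\gamma A_2}\ge e^{-\beta\mathcal E_\mu(\varepsilon)}\ge1-\delta_{\beta\mu}(\beta\varepsilon).$$
This holds for all $\varepsilon\ge0$, so CPR is $\beta\mu$-GDP. ∎

## F Proof of Theorem 4.7

Constants in $O(\cdot)$ depend only on $\mu$. Let $V_x$ be the law of $(W,M)$ on input $x$, and let $Z=g(W,M)$. Define the information density $\iota(x;z)=\ln\frac{\mathrm dP_x}{\mathrm dP_Z}(z)$ and the excess length
$$S_x=|M|\ln2-\iota(x;Z).$$
We must bound $\mathbb ES_X$ from below. Let $F(a)=\Pr(S_X\ge a)$.

**Step 1: the excess is rarely negative.** For each fixed $z$, we have $\mathbb Ee^{\iota(X;z)}=1$. Bound the probability of each message given $(X,W)$ by $1$. Markov's and Kraft's inequalities then give
$$\Pr(S_X<-y)\le\mathbb E_W\sum_{M}\Pr_X\big(e^{\iota(X;g(W,M))}>e^y2^{|M|}\big)\le e^{-y},\tag{12}$$
where the sum is over the codebook for $W$.

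**Step 2: privacy forces a slowly decaying tail.** Set
$$s=\eta^{-2/3},\qquad b=\ln\frac1\eta,\qquad h=s\mu^2-\mu\sqrt{2b},\qquad c=\frac{(2\eta+\eta^2)(s+1)\mu^2}2+\frac bs.$$
For small $\eta$ we have $h>0$. We claim that there is $\zeta=O(\eta^{2/3})$ such that, for every $a$,
$$F(a+h)\ge e^{-c}F(a)-\zeta.\tag{13}$$

Fix $x$ and a unit vector $U$, and let $x'=x-\mu U$. Put $L=\ln(\mathrm dV_x/\mathrm dV_{x'})$ and
$$\ell=\iota(x;Z)-\iota(x';Z)=\mu\langle Z-x,U\rangle+\mu^2/2,$$
so that $S_{x'}=S_x+\ell$. With $k=s(s+1)\mu^2/2$, define
$$\mathrm d\tilde V=e^{s\ell-k}\,\mathrm dV_x,\qquad \mathrm d\tilde V'=e^{(s+1)\ell-k}\,\mathrm dV_{x'}.$$
By exactness, these are probability measures, and $Z\sim\mathcal N(x+s\mu U,\mathbb I_d)$ under both. Their conditional laws given $Z$ are those of $V_x$ and $V_{x'}$ respectively. Also $\mathrm d\tilde V/\mathrm d\tilde V'=e^{L-\ell}$.

The zCDP assumption at order $1+s$ gives
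$$\mathbb E_{\tilde V}e^{s(L-\ell)}=e^{-k}\,\mathbb E_{V_x}e^{sL}\le e^{(2\eta+\eta^2)k}.$$
By Markov's inequality, $\tilde V(L-\ell>c)\le e^{-b}=\eta$. Under $\tilde V$ we have $\ell\sim\mathcal N((s+\frac12)\mu^2,\mu^2)$, so $\tilde V(\ell<h)\le\eta$. Outside these two events, $S_x\ge a$ implies $S_{x'}\ge a+h$, and the density ratio is at most $e^c$. Hence
$$\tilde V(S_x\ge a)\le e^c\,\tilde V'(S_{x'}\ge a+h)+2\eta.\tag{14}$$

Now average (14) over $x\sim\mathcal N(0,\mathbb I_d)$ and an independent $U$ uniform on $\{\pm d^{-1/2}\}^d$. In the original experiment, $(X,Z-X)$ is standard normal in $\mathbb R^{2d}$. In the tilted experiments, $(x,Z-x)$ and $(x',Z-x')$ are standard normal vectors plus the independent shifts $(0,s\mu U)$ and $(-\mu U,(s+1)\mu U)$ respectively.

Each shift has squared norm $v=O(s^2)$. With $U'$ an independent copy of $U$, the $\chi^2$ divergence of the shifted law from the standard normal law is
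$$\mathbb Ee^{v\langle U,U'\rangle}-1=\cosh(v/d)^d-1\le e^{v^2/(2d)}-1=O(\eta^{4/3}).$$
Both total variation distances are therefore $O(\eta^{2/3})$.

Tilting does not change the conditional law of $(W,M)$ given the input and $Z$. So the averages of the two probabilities in (14) are within $O(\eta^{2/3})$ of $F(a)$ and $F(a+h)$ respectively. This proves (13).

**Step 3: integrating the tail.** By (12), $F(-b)\ge1-\eta$. Iterating (13) gives
$$F(-b+nh)\ge(1-\eta)e^{-nc}-n\zeta.$$
With $N=\lceil b/c\rceil$ we have $e^{-Nc}\le\eta$, and so
$$\mathbb E(S_X+b)_+\ge h\sum_{n=1}^NF(-b+nh)\ge(1-\eta)^2\frac{h}{e^c-1}-hN^2\zeta.$$
Our parameters satisfy $h=\mu^2\eta^{-2/3}(1-O(\eta^{2/3}\sqrt b))$ and $c=\mu^2\eta^{1/3}(1+O(\eta^{1/3}b))$. Thus the first term is $1/\eta-O(\eta^{-2/3}b)$, and the second is $O(\eta^{-2/3}b^2)$.

Finally, (12) gives $\mathbb E(-S_X-b)_+\le\eta$. Hence
$$\mathbb E[|M|]\ln2-I(X;Z)=\mathbb ES_X\ge\mathbb E(S_X+b)_+-b-\eta\ge\frac1\eta-O(\eta^{-2/3}b^2).\qquad∎$$

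## G Proof of Theorem 4.8

The functions $\tau$, $\Psi$ and $\min\{u_k,\tau\}$ are nondecreasing in the scores, and each increases by $a$ when all scores increase by $a$. They are therefore $1$-Lipschitz in the supremum norm.

**Part (a).** Under $\varepsilon$-DP, almost surely $u'_i-\varepsilon\le u_i\le u'_i+\varepsilon$ for all $i$. Hence $\pi_k(u)\le e^{2\alpha\varepsilon}\pi_k(u')$ for all $k$.

**Part (b).** Let $y=\tilde\varepsilon/(4\alpha)\le1$. The sequence $\Gamma_j/j$ is a reverse martingale. Doob's inequality and the Chernoff bound for $\Gamma_m$ give
$$\Pr\Big(\sup_{j\ge m}\frac{\Gamma_j}j>e^y\Big)\le e^{-m(e^y-1-y)},\qquad \Pr\Big(\inf_{j\ge m}\frac{\Gamma_j}j<e^{-y}\Big)\le e^{-m(e^{-y}-1+y)}.$$
Both bounds are at most $e^{-my^2/3}\le\tilde\delta/4$. Apply them to $u$ and to $u'$. With probability at least $1-\tilde\delta$, we have $|u_{(j)}-u'_{(j)}|\le2y$ for all $j\ge m$.

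The top $m$ scores are always capped, so
$$e^{\alpha\Psi}=me^{\alpha\tau}+\sum_{j>m}e^{\alpha\min\{u_{(j)},\tau\}}.$$
Thus $\tau$ and $\Psi$ are $1$-Lipschitz functions of $(u_{(j)})_{j>m}$ alone. On the event above, $B\le4y$, and (4) gives $L\le\alpha\ell_++\tilde\varepsilon$. Since $1-z^\alpha\le\alpha(1-z)$ for $z\in[0,1]$,
$$\delta_{V,V'}(\alpha\varepsilon+\tilde\varepsilon)\le\tilde\delta+\mathbb E_V\big[1-e^{-\alpha(\ell-\varepsilon)_+}\big]\le\tilde\delta+\alpha\,\delta_{P,P'}(\varepsilon)\le\tilde\delta+\alpha\delta.\qquad∎$$
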